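# A SHORT PROOF OF STRONG CONVERGENCE OF THE HYBRID EXTRAGRADIENT METHOD FOR MONOTONE MAPPINGS AND COUNTABLE FAMILIES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadezhkina and Takahashi considered a monotone, Lipschitz continuous variational inequality in a real Hilbert space together with the fixed point problems of countably many nonexpansive mappings. They proved that their hybrid extragradient process converges strongly to the common solution nearest the starting point, provided that a common solution exists and the step sizes stay in a compact subinterval of $(0,1/k)$, where $k$ is the Lipschitz constant. We give a short, self-contained proof of this theorem. One inequality, passed to the limit along one subsequence, yields both the fixed point equation and the variational inequality. Maximal monotone operators, Opial's condition, the demiclosedness principle and the Kadec–Klee property are not invoked, and the necessary facts about $W$-mappings are proved.

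2020 *Mathematics Subject Classification.* Primary 47H09, 47J20.

*Key words and phrases.* Hybrid method, extragradient method, common fixed points, variational inequalities, strong convergence, $W$-mappings.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_Dx$ stands for the unique point of a set $D$ nearest to $x$. We say that $A:C\to H$ is *monotone* when
$$\langle Au-Av,u-v\rangle\ge0\qquad(u,v\in C),$$
and *$k$-Lipschitz continuous*, with $k>0$, when $\|Au-Av\|\le k\|u-v\|$ on $C$. The *variational inequality problem* for $A$ has the solution set
$$VI(C,A)=\{u\in C:\langle Au,w-u\rangle\ge0\text{ for all }w\in C\}.$$
A *nonexpansive* mapping is a $1$-Lipschitz continuous mapping $T:C\to C$. Its fixed point set is written $F(T)$.

Korpelevich's extragradient method [5] treats the variational inequality by repeating the step
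$$y=P_C(x-\lambda Ax),\qquad t=P_C(x-\lambda Ay).\tag{1.1}$$
The hybrid method obtains strong convergence by projecting the starting point onto sets cut out by two half-spaces. It originates with Haugazeau [3] and was developed by Solodov and Svaiter [17], Bauschke and Combettes [1], and Nakajo and Takahashi [11]. To handle mappings $T_1,T_2,\dots$ of $C$ into itself, with weights $\alpha_1,\alpha_2,\dots\in[0,1]$, Takahashi [18] introduced the *$W$-mappings*
$$U_{n,n+1}=I,\qquad U_{n,j}=\alpha_jT_jU_{n,j+1}+(1-\alpha_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.2}$$
Their pointwise limit $U$ was studied by Shimoji and Takahashi [16].

Nadezhkina and Takahashi [9, Theorem 3.1] combined these three constructions and proved the result restated as Theorem 3.1 below. Related processes appear in [10], [14] and [20]. The proof in [9] quotes two lemmas from [16] and estimates the residuals of the two projections in (1.1) separately. It then identifies weak cluster points by two arguments, one using Rockafellar's maximality theorem [15] and the other Opial's condition [13]. It ends with the Kadec–Klee property.

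Parts of this argument are known to admit shorter forms. Minty's lemma [8] can replace maximality, as in the work of Malitsky and Semenov [7] on a related process. The hybrid part can be isolated as the weak-to-strong principle of [1]; see also [2] and the recent treatment [6]. The shortest proof that we can assemble from these sources still needs the lemmas of [16], both residuals, two separate limit arguments, and the proof of that principle.

In this paper the two limit arguments are replaced by one. We keep the test point $v$ in the extragradient estimate arbitrary, and apply $W_n$ to it as well as to the iterate. At a weak cluster point $u$ this gives, for some $\lambda>0$,
$$\|u-Uv\|^2\le\|u-v\|^2+2\lambda\langle Av,v-u\rangle\qquad(v\in C).$$
At $v=u$ this says that $Uu=u$, and to first order near $v=u$ it says that $u\in VI(C,A)$. The residual of the second projection is never estimated. Moreover, once this one point $u$ is known to be a common solution, a one-line bound gives strong convergence of the whole sequence.

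The individual tools are not new. The extragradient estimate at an arbitrary test point is familiar from Nemirovski's complexity analysis [12]. Moving the test point along a segment is Minty's device. The cancellation of quadratic terms in our passage to the limit also underlies Opial's condition in Hilbert space. The basic estimates for the hybrid method are those of [1], [11] and [9]. Lemma 3.1 is due to Shimoji and Takahashi, and we condense their argument by means of the contraction principle. Our contribution is the shorter way of putting these tools together.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Besides the Banach contraction principle, we use only the following elementary facts; a general reference is [19].

If $D\subset H$ is nonempty, closed and convex, then $P_Dx$ exists for each $x\in H$, and
$$\langle x-P_Dx,v-P_Dx\rangle\le0\qquad(v\in D).\tag{2.1}$$
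Such a set $D$ is weakly closed, and every bounded sequence in $H$ has a weakly convergent subsequence. For $f,g,h\in H$ we have
$$2\langle f-h,g-h\rangle=\|f-h\|^2+\|g-h\|^2-\|f-g\|^2.\tag{2.2}$$
The space $H$ is *strictly convex*: if $f,g$ lie in the closed ball of radius $r$ about $p$, and $\|\alpha f+(1-\alpha)g-p\|=r$ for some $\alpha\in(0,1)$, then $f=g$. Finally, since $\|f\|^2-\|g\|^2=\langle f-g,f+g\rangle$,
$$\{f_n\}\text{ bounded and }f_n-g_n\to0\quad\Longrightarrow\quad\|f_n\|^2-\|g_n\|^2\to0.\tag{2.3}$$

## 3 Strong Convergence Theorem

We first prove one lemma about the mappings (1.2) and one about the step (1.1).

**Lemma 3.1.** *Let $T_1,T_2,\dots:C\to C$ be nonexpansive with $F=\bigcap_{j=1}^\infty F(T_j)\ne\emptyset$, and let $0<\alpha_j\le d<1$ for all $j$. Then each $W_n$ is nonexpansive and fixes every point of $F$. The limit $Uv=\lim_nW_nv$ exists for every $v\in C$, and $F(U)=F$.*

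*Proof.* The first assertion holds because compositions and convex combinations preserve both properties.

Fix $p\in F$ and $v\in C$. Put $r=\|v-p\|$ and $K=\{w\in C:\|w-p\|\le r\}$. Each $T_j$ maps $K$ into itself, so
$$\Phi(w_1,w_2,\dots)=\big(\alpha_jT_jw_{j+1}+(1-\alpha_j)v\big)_{j\ge1}$$
defines a $d$-contraction of $K^{\mathbb N}$, which is complete in the supremum metric. Let $(v_1,v_2,\dots)$ be its fixed point:
$$v_j=\alpha_jT_jv_{j+1}+(1-\alpha_j)v\qquad(j\ge1).\tag{3.1}$$
By (1.2), $W_nv$ is the first coordinate of $\Phi^n(v,v,\dots)$. Hence $Uv$ exists and equals $v_1$. Clearly $F\subset F(U)$.

Conversely, suppose $Uv=v$, so that $\|v_1-p\|=r$. Whenever $\|v_j-p\|=r$, strict convexity and (3.1) give $T_jv_{j+1}=v=v_j$, and then
$$r=\|T_jv_{j+1}-p\|\le\|v_{j+1}-p\|\le r.$$
By induction, $T_jv_{j+1}=v=v_j$ for all $j$. Thus $T_jv=v$ for all $j$. $\square$

**Lemma 3.2.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous. Let $x\in C$ and $\lambda>0$, and define $y,t$ by (1.1). Then, for every $v\in C$,*
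$$\|t-v\|^2+(1-\lambda^2k^2)\|x-y\|^2\le\|x-v\|^2+2\lambda\langle Av,v-y\rangle.$$

*Proof.* Applying (2.1) to the two projections gives
$$\langle x-t,v-t\rangle\le\lambda\langle Ay,v-t\rangle,\qquad\langle x-y,t-y\rangle\le\lambda\langle Ax,t-y\rangle.$$
Add these, multiply by $2$ and use (2.2) on the left:
$$\|t-v\|^2-\|x-v\|^2+\|x-y\|^2+\|t-y\|^2\le2\lambda\langle Ay,v-y\rangle+2\lambda\langle Ax-Ay,t-y\rangle.$$
By monotonicity, the first term on the right is at most $2\lambda\langle Av,v-y\rangle$. The second is at most $2\lambda k\|x-y\|\|t-y\|\le\lambda^2k^2\|x-y\|^2+\|t-y\|^2$. $\square$

We now come to the theorem of Nadezhkina and Takahashi. Their statement also includes a positive lower bound for the weights $\alpha_j$, which is not needed.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space $H$. Suppose that $A:C\to H$ is monotone and $k$-Lipschitz continuous, that $T_1,T_2,\dots:C\to C$ are nonexpansive, and that*
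$$S=\Big(\bigcap_{j=1}^\infty F(T_j)\Big)\cap VI(C,A)\ne\emptyset.$$
*Let $0<\alpha_j\le d<1$ and $0<a\le\lambda_n\le b<1/k$ for all $j$ and $n$. Define $W_n$ by (1.2), and let $U$ be the pointwise limit of $\{W_n\}$. Then the process*
$$\begin{cases}
x_1=x\in C,\\
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=W_nP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x
\end{cases}\tag{3.2}$$
*is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ all converge strongly to $P_{F(U)\cap VI(C,A)}x$.*

*Proof.* By Lemma 3.1, $U$ exists and $S=F(U)\cap VI(C,A)$. Put $\delta=1-b^2k^2>0$. Since $W_n$ is nonexpansive, Lemma 3.2 shows that, whenever $x_n$ is defined,
$$\|z_n-W_nv\|^2+\delta\|x_n-y_n\|^2\le\|x_n-v\|^2+2\lambda_n\langle Av,v-y_n\rangle\qquad(v\in C).\tag{3.3}$$
For $p\in S$ we have $W_np=p$ and $\langle Ap,p-y_n\rangle\le0$. Hence
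$$\delta\|x_n-y_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2\qquad(p\in S),\tag{3.4}$$
and in particular $S\subset C_n$.

*The process is well defined.* Each of $C_n$ and $Q_n$ is cut out of $C$ by a continuous affine inequality, so both are closed and convex. We have $S\subset C=Q_1$. If $x_n$ is defined and $S\subset Q_n$, then $C_n\cap Q_n$ contains $S\neq\emptyset$. So $x_{n+1}$ is defined, and (2.1) gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, all $x_n$ are defined and $S\subset Q_n$ for every $n$.

*The differences $x_n-z_n$ and $x_n-y_n$ tend to $0$.* Put $\rho_n=\|x_n-x\|$. By (2.2) and the definition of $Q_n$,
$$\|z-x_n\|^2\le\|z-x\|^2-\rho_n^2\qquad(z\in Q_n).\tag{3.5}$$
Taking $z\in S$ shows that $\{\rho_n\}$, and hence $\{x_n\}$, is bounded. Taking $z=x_{n+1}$ gives $\|x_{n+1}-x_n\|^2\le\rho_{n+1}^2-\rho_n^2$. Thus $\{\rho_n\}$ is nondecreasing with a finite limit $\rho$, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$,
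$$\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0.$$
Now (3.4) and (2.3) give $x_n-y_n\to0$.

*A weak cluster point lies in $S$.* Choose a subsequence along which $x_n\rightharpoonup u\in C$ and $\lambda_n\to\lambda\in[a,b]$. Fix $v\in C$. The differences $z_n-x_n$, $y_n-x_n$ and $W_nv-Uv$ all tend to $0$, so (3.3) and (2.3) give
$$\|x_n-Uv\|^2-\|x_n-v\|^2\le2\lambda_n\langle Av,v-x_n\rangle+o(1).$$
The terms $\|x_n\|^2$ cancel, leaving a continuous affine function of $x_n$ on the left. We may therefore pass to the limit along the subsequence:
$$\|u-Uv\|^2\le\|u-v\|^2+2\lambda\langle Av,v-u\rangle\qquad(v\in C).\tag{3.6}$$
The choice $v=u$ gives $Uu=u$. For $w\in C$ and $0<s\le1$, the choice $v=u+s(w-u)$ gives, after division by $s$,
$$0\le s\|w-u\|^2+2\lambda\big\langle A\big(u+s(w-u)\big),w-u\big\rangle.$$
Letting $s\to0$, we get $\langle Au,w-u\rangle\ge0$. Hence $u\in S$.

*The whole sequence converges to $P_Sx$.* Closed balls are weakly closed, so $\|u-x\|\le\rho$. Since $u\in S\subset Q_n$ for every $n$, (3.5) gives
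$$\|u-x_n\|^2\le\rho^2-\rho_n^2\to0.$$
Thus $x_n\to u$, and consequently $y_n\to u$ and $z_n\to u$. Letting $n\to\infty$ in (3.5), we obtain
$$\|u-x\|^2+\|z-u\|^2\le\|z-x\|^2\qquad(z\in S).$$
So $u$ is the unique point of $S=F(U)\cap VI(C,A)$ nearest to $x$. $\square$

## 4 Applications

As observed in [9], Theorem 3.1 contains the theorem of Kikkawa and Takahashi [4]. The argument above therefore gives a self-contained proof of that result too.

**Theorem 4.1.** *Let $T_1,T_2,\dots:C\to C$ be nonexpansive with $F=\bigcap_{j=1}^\infty F(T_j)\ne\emptyset$, and let $0<\alpha_j\le d<1$ for all $j$. Starting from $x_1=x\in C$, put $z_n=W_nx_n$ and define $C_n$, $Q_n$ and $x_{n+1}$ as in (3.2). Then $x_n\to P_Fx$.*

*Proof.* Apply Theorem 3.1 with $A=0$, $k=1$ and $\lambda_n=1/2$. $\square$

The form (1.2) of the mappings $W_n$ matters only in Lemma 3.1, so the proof applies unchanged to other sequences of mappings. For related results on countable families, see [14].

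**Theorem 4.2.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $0<a\le\lambda_n\le b<1/k$ for all $n$. Let $V_1,V_2,\dots:C\to C$ be nonexpansive mappings converging pointwise in norm to $V$. Suppose that $F(V)\subset F(V_n)$ for all $n$ and that $S=F(V)\cap VI(C,A)\ne\emptyset$. Then (3.2), with $V_n$ in place of $W_n$, is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_Sx$.*

*Proof.* After its first sentence, the proof of Theorem 3.1 uses three properties of the mappings $W_n$: they are nonexpansive, they fix each point of $F(U)$, and they converge pointwise to $U$. These are assumed here for $V_n$ and $V$. $\square$
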